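# A short proof of the correctness of the Dirichlet problem in a cylinder for a class of degenerate three-dimensional elliptic equations

Claude

*Autonomous unpublished manuscript*

**Annotation:** S.A. Aldashev's theorem gives a unique classical solution of the Dirichlet problem in a circular cylinder for equations with principal part $k_1(t)u_{x_1x_1}+k_2(t)u_{x_2x_2}+u_{tt}$, where the $k_i$ are positive above the lower base and may vanish on it. The coefficients are continuous up to the boundary and continuously differentiable inside (the $k_i$ twice), and the coefficient of $u$ is non-positive. We deduce the theorem, for all continuous boundary data, from the textbook non-degenerate case and one maximum principle inequality.

**Keywords:** Dirichlet problem, degenerate elliptic equation, cylinder, maximum principle.

## 1. Introduction

The subject of this note is the theorem of Aldashev's article [1]. The argument there expands the solution in a Fourier series and passes to an infinite system of degenerate two-dimensional problems, whose solvability is taken from an earlier paper.

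The classical approach to such problems, used by Keldysh [2] in the plane, has two stages. First a solution is produced inside the domain, by interior estimates and compactness or by Perron's method. Then a barrier is built at each boundary point to show that the data are attained; see [3, §§6.3, 6.6]. This approach also applies to the present equation. It calls for barriers on the bases, on the lateral surface, and on the edge where that surface meets the plane of degeneration.

Here one comparison replaces both stages. We freeze the coefficients $k_i$ below the height $\varepsilon$ and keep the domain and the data. Two of the resulting solutions are close in a thin layer at the bottom, and above that layer they solve the same equation. Hence they are close everywhere. The approximations therefore converge uniformly on the closed cylinder, and the limit inherits the boundary values. No subsequence is extracted and no boundary point is examined separately.

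The tools are not new. The exponential comparison function is that of [3, Theorem 3.7], and approximation of the data by polynomials is an old device of potential theory. Regularization of a degenerate operator is standard; see [4] and [5, §7]. A regularization that changes the coefficient only near the degeneration is used for weak solutions in [6].

## 2. Statement of the problem and result

Let $\beta>0$, $x=(x_1,x_2)$ and $D_\beta=\{(x,t):|x|<1,\ 0<t<\beta\}$. Write $\Gamma_\beta$ for the lateral surface of this cylinder, $S_\beta$ for its top and $S_0$ for its bottom. The equation is

$$
Lu\equiv\sum_{i=1}^2k_i(t)u_{x_ix_i}+u_{tt}+\sum_{i=1}^2a_i(x,t)u_{x_i}+b(x,t)u_t+c(x,t)u=0. \tag{1}
$$

The assumptions on the coefficients are those of [1]:

$$
\begin{gathered}
k_i\in C([0,\beta])\cap C^2((0,\beta)),\qquad k_i(t)>0\ \text{ for } 0<t\le\beta,\\
a_i,\,b,\,c\in C(\overline D_\beta)\cap C^1(D_\beta),\qquad c\le0.
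\end{gathered} \tag{2}
$$

**Problem D.** Find $u\in C(\overline D_\beta)\cap C^2(D_\beta)$ such that $Lu=0$ in $D_\beta$ and

$$
u|_{S_\beta}=\varphi,\qquad u|_{\Gamma_\beta}=\psi,\qquad u|_{S_0}=\tau, \tag{3}
$$

where $\psi$ agrees with $\varphi$ on the upper edge and with $\tau$ on the lower edge.

The three data thus form a single function $g$ on $\partial D_\beta$.

**Theorem.** *Let (2) hold, and let $\varphi\in C(\overline S_\beta)$, $\psi\in C(\overline\Gamma_\beta)$, $\tau\in C(\overline S_0)$. Then Problem D has exactly one solution, and*

$$
\max_{\overline D_\beta}|u|\le\max_{\partial D_\beta}|g|. \tag{4}
$$

This contains the theorem of [1], where the data are also required to be of class $C^2$ on the open faces.

## 3. Proof of the Theorem

We quote one fact from elliptic theory. It concerns non-degenerate equations only, and Remark 1 below shows that even its case of a ball would suffice.

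**Proposition** (a special case of [3, Theorem 6.13]). *Let $A$ be a uniformly elliptic linear operator of second order in a bounded convex domain $G$. Suppose that its coefficients are bounded and locally Lipschitz in $G$, and that its zeroth-order coefficient is non-positive. Then every continuous function on $\partial G$ is the boundary value of some $v\in C(\overline G)\cap C^2(G)$ with $Av=0$.*

For $0\le\varepsilon<\beta$ let $L_\varepsilon$ be the operator (1) with $k_i(t)$ replaced by $k_i(\max\{t,\varepsilon\})$. In particular $L_0=L$. Put

$$
\lambda=1+\max|b|,\qquad C=\lambda e^{\lambda\beta}.
$$

**Lemma.** *Let $\Omega\subset D_\beta$ be open, $0\le\varepsilon<\beta$, and $v\in C(\overline\Omega)\cap C^2(\Omega)$. If $|v|\le\eta$ on $\partial\Omega$ and $|L_\varepsilon v|\le M$ in $\Omega$, then*

$$
|v|\le\eta+CMt\quad\text{in }\overline\Omega. \tag{5}
$$

*Proof.* The function $h(t)=e^{\lambda\beta}(1-e^{-\lambda t})$ satisfies $0\le h\le Ct$. It does not depend on $x$, so

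$$
L_\varepsilon h=\lambda(b-\lambda)e^{\lambda(\beta-t)}+ch\le-1.
$$

For $M'>M$ put $w=\pm v-\eta-M'h$. Then $w\le0$ on $\partial\Omega$, and $L_\varepsilon w\ge-M-c\eta+M'>0$ in $\Omega$. At a positive interior maximum of $w$ the first derivatives would vanish, while $w_{x_ix_i}$, $w_{tt}$ and $cw$ would be non-positive. This would give $L_\varepsilon w\le0$. Hence $w\le0$ in $\overline\Omega$, and (5) follows as $M'\to M$. ∎

The case $M=0$ is the maximum principle. It gives (4) and, by linearity, the uniqueness of the solution. Existence is proved in three steps.

**Approximation.** For $0<\varepsilon<\beta$ the functions $k_i(\max\{t,\varepsilon\})$ are bounded, bounded away from zero, and locally Lipschitz in $D_\beta$. By the Proposition there is $u_\varepsilon\in C(\overline D_\beta)\cap C^2(D_\beta)$ with

$$
L_\varepsilon u_\varepsilon=0\ \text{ in }D_\beta,\qquad u_\varepsilon=g\ \text{ on }\partial D_\beta.
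$$

**Convergence.** Fix $\eta>0$. By the Stone–Weierstrass theorem there is a polynomial $P$ with $|g-P|\le\eta$ on $\partial D_\beta$. The coefficients of $L_\varepsilon$ are bounded uniformly in $\varepsilon$, so $|L_\varepsilon P|\le M$ with $M$ independent of $\varepsilon$. The Lemma gives

$$
|u_\varepsilon-P|\le\eta+CMt\quad\text{in }\overline D_\beta.
$$

Consequently, if $0<\varepsilon\le\delta<\beta$, then

$$
|u_\varepsilon-u_\delta|\le2\eta+2CM\delta \tag{6}
$$

in the layer $t\le\delta$. In the remaining cylinder $G_\delta=D_\beta\cap\{t>\delta\}$ both $L_\varepsilon$ and $L_\delta$ coincide with $L$. So $u_\varepsilon-u_\delta$ solves (1) in $G_\delta$, vanishes on its top and side, and satisfies (6) on its bottom. By the maximum principle, (6) holds in all of $\overline D_\beta$.

The right side of (6) is made arbitrarily small by choosing first $\eta$ and then $\delta$. Thus, as $\varepsilon\to0$, the $u_\varepsilon$ converge uniformly to a function $u\in C(\overline D_\beta)$, which satisfies (3).

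**The equation for the limit.** Fix $\delta\in(0,\beta)$. Since $L$ is uniformly elliptic in $G_\delta$, the Proposition gives $v\in C(\overline G_\delta)\cap C^2(G_\delta)$ with $Lv=0$ in $G_\delta$ and $v=u$ on $\partial G_\delta$. For $\varepsilon\le\delta$ the maximum principle yields

$$
\max_{\overline G_\delta}|v-u_\varepsilon|\le\max_{\partial G_\delta}|u-u_\varepsilon|.
$$

Letting $\varepsilon\to0$, we get $u=v$ in $G_\delta$. As $\delta$ is arbitrary, $u\in C^2(D_\beta)$ and $Lu=0$. This proves the Theorem. ∎

We end with two remarks, neither of which is needed above.

**Remark 1.** In [3] the Proposition is obtained by Perron's method and barriers. Our proof does not depend on these even indirectly. The cases we used follow, by the same comparison argument, from Schauder's existence theorem in a ball. By this we mean the Proposition for a ball with coefficients Lipschitz on its closure [3, Lemma 6.10].

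Indeed, we applied the Proposition only to $L_\varepsilon$ with $\varepsilon>0$, in a cylinder $G$ equal to $D_\beta$ or $G_\varepsilon$. Let $q\in(0,1]$ be a lower bound for $k_1,k_2$ on $[\varepsilon,\beta]$. Put $B=\max|(a_1,a_2,b)|$, $\mu=(1+B)/q$ and $d=\operatorname{diam}G$. If $\ell$ is the distance to a supporting plane of $G$, then $h=e^{\mu d}(1-e^{-\mu\ell})$ satisfies

$$
0\le h\le\mu e^{\mu d}\ell,\qquad L_\varepsilon h\le\mu(B-\mu q)e^{\mu(d-\ell)}\le-1\quad\text{in }G.
$$

Use this $h$ in the proof of the Lemma and take the infimum over all supporting planes. For $\Omega\subset G$ this gives (5) with $Ct$ replaced by $\mu e^{\mu d}\rho$, where $\rho=\operatorname{dist}(\cdot,\partial G)$.

The last step of the proof, carried out in small balls, shows that a uniform limit of solutions of $L_\varepsilon v=0$ is a solution. By the maximum principle and the Stone–Weierstrass theorem it is therefore enough to treat polynomial data $P$.

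Take a smooth diffeomorphism of the open cylinder $G$ onto $\mathbb R^3$, and let $\Omega_n$ be the preimage of the ball of radius $n$ about the origin. The theorem for a ball, applied in the new coordinates, gives $v_n\in C(\overline G)$ with $L_\varepsilon v_n=0$ in $\Omega_n$ and $v_n=P$ outside $\Omega_n$. The modified inequality (5) gives $|v_n-P|\le C'\rho$ with $C'$ independent of $n$. Hence for $m>n$

$$
|v_m-v_n|\le C'\sup_{G\setminus\Omega_n}\rho
$$

outside $\Omega_n$, and by the maximum principle also inside. The right side tends to zero, so the $v_n$ converge uniformly to the required solution.

**Remark 2.** Besides its theorem, [1] offers a series representation of the solution. We do not reproduce it, because it does not hold in general. By equations (6) and (11) of [1], the angular mean $u_{10}(r,t)$ of the solution would satisfy

$$
\tfrac12(k_1+k_2)\left(u_{10,rr}+r^{-1}u_{10,r}\right)+u_{10,tt}=0.
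$$

For $a_i=b=0$, $c=-1$ and $g=e^t$, the solution is $u=u_{10}=e^t$, which violates this equation.

The proof above supplies an approximation with an error bound instead. Letting $\varepsilon\to0$ in our inequality (6) gives $|u-u_\delta|\le2\eta+2CM\delta$. If $g$ is the trace of a function in $C^2(\overline D_\beta)$, that function can replace $P$ with $\eta=0$, and the error is $O(\delta)$.

## References

1. Aldashev S.A. Correctness of Dirichlet problem in a cylindrical domain for three-dimensional degenerate elliptic equations (in Russian) // Matematicheskii Zhurnal. – 2017. – V. 17, No. 2 (opening article of the issue).
2. Keldysh M.V. On some cases of degeneration of equations of elliptic type on the boundary of a domain (in Russian) // Dokl. Akad. Nauk SSSR. – 1951. – V. 77. – P. 181–183.
3. Gilbarg D., Trudinger N.S. Elliptic Partial Differential Equations of Second Order. 2nd ed. – Berlin: Springer, 1983.
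4. Oleinik O.A., Radkevich E.V. Second Order Equations with Nonnegative Characteristic Form. – New York: Plenum Press, 1973.
5. Han Q., Xie J. Optimal boundary regularity for uniformly degenerate elliptic equations // arXiv:2411.16418. – 2024.
6. Wu W., Hu Y., Yang D., Zhong J. Approximation of elliptic equations with interior single-point degeneracy and its application to weak unique continuation property // arXiv:2501.10923. – 2025.
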